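\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,xspace}

\newcommand{\UTIL}{\textsc{Util}\xspace}
\newcommand{\EGAL}{\textsc{Egal}\xspace}
\newcommand{\NPH}{\textsf{NP}-hard\xspace}
\newcommand{\APXH}{\textsf{APX}-hard\xspace}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\unsat}{\mathrm{unsat}}
\newcommand{\co}[1]{\overline{#1}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}
\title{Welfare-Optimal Connected Allocations:\\ A Classification of Hereditary Graph Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Welfare-Optimal Connected Allocations}
\institute{}
\maketitle

\begin{abstract}
We determine, for every hereditary class of graphs, the complexity of dividing the vertices into connected bundles so as to maximize utilitarian or egalitarian welfare. Valuations are additive and non-negative, bundles may be empty, and the number of agents is part of the input.

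Call a graph \emph{basic} if it is edgeless or is a complete graph minus a matching. Utilitarian welfare can be maximized in polynomial time if a bounded number of vertex deletions makes every graph of the class basic. On every other hereditary class the problem is \APXH, and there are exactly seven minimal such classes. The reduction works graph by graph: any graph that is $d$ deletions from basic can encode, through the valuations alone, every 3-CNF formula of length at most a small constant times $d$.

For egalitarian welfare we obtain a trichotomy. Depending on the class, the problem is polynomial-time solvable, or \NPH with a randomized fully polynomial approximation scheme, or \NPH to approximate within any factor below two.
\end{abstract}

\section{Introduction}

In connected fair division~\cite{bouveret}, the goods are the vertices of a graph and each agent's share must induce a connected subgraph. The graph may record which plots of land border one another, or which offices are adjacent. Its shape has a large effect on how hard it is to find a good division.

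Bandopadhyay, Datta, Dey, Hota and Sahu~\cite{source} recently examined this effect for the two standard welfare objectives. In both problems, the input is a graph $G=(V,E)$, a set $N$ of agents with additive valuations $u_i:V\to\mathbb{Z}_{\ge0}$, and an integer $t\ge0$. A \emph{connected allocation} is a partition $(A_i)_{i\in N}$ of $V$ in which each $A_i$ is empty or induces a connected subgraph.

\begin{definition}[\textsc{Connected Utilitarian Graph Welfare}, \UTIL]
Decide whether some connected allocation satisfies $\sum_{i\in N}u_i(A_i)\ge t$.
\end{definition}

\begin{definition}[\textsc{Connected Egalitarian Graph Welfare}, \EGAL]
Decide whether some connected allocation satisfies $\min_{i\in N}u_i(A_i)\ge t$.
\end{definition}

Both problems are \NPH on paths, trees and cycles, and both are easy on a star. On a fixed number of disjoint stars \UTIL remains easy, whereas \EGAL is \NPH on two stars~\cite{source}. On a clique \UTIL is trivial, since each good can go to an agent who values it most.

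These examples lead to a natural question: \emph{apart from stars and cliques, which graphs make welfare maximization tractable?} We answer it for all hereditary classes, that is, all classes closed under taking induced subgraphs.

\begin{table}[t]
\centering\small
\caption{Complexity on a hereditary class. Here $\beta$ is the vertex-deletion distance to a basic graph, $\tau$ is the vertex cover number, and $\eta(G)=\min_v|E(G-v)|$.}
\label{tab:results}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lll}
\toprule
\textbf{Problem} & \textbf{Class} & \textbf{Complexity}\\
\midrule
\UTIL & $\beta$ bounded & polynomial time\\
      & $\beta$ unbounded & \APXH\\
\midrule
\EGAL & $\eta$ bounded & polynomial time\\
      & $\eta$ unbounded, $\tau$ bounded & \NPH, randomized FPTAS\\
      & $\tau$ unbounded & \NPH within any factor below $2$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Our contributions}

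A \emph{near-clique} is a complete graph with a (possibly empty) matching removed. A graph is \emph{basic} if it is edgeless or a near-clique. We write $\beta(G)$ for the least number of vertices whose deletion makes $G$ basic. Throughout, $n=|N|$ and $m=|V|$. Table~\ref{tab:results} summarizes the classification.

\step{Intractability on every graph.}
Our main technical result is a reduction that works on a graph we do not get to choose (Theorem~\ref{thm:hard}). It takes any graph $G$ and a formula whose length is at most a small constant times $\beta(G)$. It produces valuations on $G$, with values in $\{0,5,6,7\}$, that encode the formula with a gap in utilitarian welfare.

The proof depends on the density of the complement of $G$ on a suitable vertex set. If the complement is dense there, it has a highly connected part, and we route wires along non-edges of $G$. If it is sparse, we instead make agents compete for the vertices that would connect their bundles.

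\step{Parameterized by distance to a basic graph.}
We solve \UTIL in time $(n+m)^{\OO(\beta(G))}$, up to a factor polynomial in the input length (Theorem~\ref{thm:utilalg}). This covers cliques and disjoint stars. It also covers a dense family, the near-cliques with a few arbitrary vertices added, on which connectivity is a real constraint. The key fact is that a vertex set of a basic graph is connected exactly when it has a matching that misses at most one vertex. This turns the problem into weighted matching in a non-bipartite graph.

\step{Hereditary classes.}
Together these results show that, on a hereditary class, \UTIL is polynomial-time solvable if $\beta$ is bounded and \APXH otherwise (Theorem~\ref{thm:utilmain}). The hard classes are those that contain one of seven explicit families. For example, \UTIL is \APXH on graphs of maximum degree one and on unions of two cliques. On complete multipartite graphs it is easy if all parts have at most two vertices, and \APXH if parts of size three are allowed.

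For \EGAL there are three regimes (Theorem~\ref{thm:egalmain}). The two stars of~\cite{source} lie in the middle one, where hardness is due to large numbers: there is a randomized pseudo-polynomial algorithm.

Our lower bounds use an unbounded number of agents, and the utilitarian one uses three non-zero values. We do not classify the problems for a fixed number of agents or for $0/1$ valuations.

\subsection{Related Work}

Bouveret et al.~\cite{bouveret} introduced the model. They showed that deciding whether a proportional allocation exists is \NPH on paths, and solved it on stars by bipartite matching. Igarashi and Peters~\cite{igarashi} maximized utilitarian welfare on a star by guessing the owner of the center and computing a matching. Hardness of welfare maximization on a line appears in Aumann et al.~\cite{aumann} and Kawase et al.~\cite{kawase}. The utilitarian problem is closely related to convex recoloring with non-uniform costs, studied by Moran and Snir~\cite{moran}.

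The closest work is~\cite{source}. It extends the star algorithm for \UTIL to $k$ stars in time $n^{\OO(k)}\cdot\mathrm{poly}(n,m)$, proves \textsf{W[2]}-hardness in $k$, and reduces \textsc{Partition} to \EGAL on two stars. Our algorithms build on the guess-and-match scheme of these papers, and Lemma~\ref{lem:partition} is the reduction of~\cite{source} placed in an arbitrary host graph.

Deligkas et al.~\cite{deligkas} and Gahlawat and Zehavi~\cite{gahlawat} combine structural parameters with bounds on the agents, the agent types or the number of allocated goods. Bei et al.~\cite{bei} study near-cliques for a different purpose, namely to bound the welfare that two agents lose to connectivity. We know of no earlier classification of hereditary classes for either objective.

Several ideas come from other areas. Lower bounds valid for every underlying graph are familiar from constraint satisfaction~\cite{marx}. The role of matchings in our algorithm parallels that of delta-matroids in constraint problems with two occurrences per variable~\cite{feder}. The use of Ramsey's theorem to list minimal classes follows~\cite{dabrowski,lozin}. The gadget in Lemma~\ref{lem:egalsat} is a variant of the factor-two hardness for unconstrained max-min allocation~\cite{bezakova}.

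\section{Preliminaries}

\textbf{Notations.}
Graphs are finite and simple. We write $\co G$ for the complement of $G$, $G+H$ for a disjoint union, $pG$ for $p$ disjoint copies of $G$, and $P_3$ for the path on three vertices. A \emph{non-neighbor} of a vertex is a neighbor in $\co G$. The empty set counts as connected. A graph is $k$-connected if it has more than $k$ vertices and stays connected after deleting any set of fewer than $k$ vertices. Running times omit factors polynomial in the input length.

A \emph{fork} $(a;b,c)$ consists of three distinct vertices such that $a$ is adjacent to neither $b$ nor $c$. A graph is a near-clique if and only if it has no fork. Hence, if $\beta(G)\ge3p$, a greedy search finds $p$ disjoint forks. It also finds a matching with $p$ edges.

Let $\tau(G)$ be the vertex cover number, and let $\eta(G)=\min_v|E(G-v)|$. Then $\beta(G)\le\tau(G)\le\eta(G)+1$.

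\step{Formulas.}
A \emph{$(2,1)$-formula} is a CNF formula in which every clause has one to three literals, and every variable has one negative and two positive occurrences. A variable may repeat within a clause. We number the occurrences of each variable $0,1,2$, with $0$ the negative one. The number of variables is $q$, so there are at most $3q$ clauses. Let $\unsat(\varphi)$ be the least number of clauses of $\varphi$ violated by an assignment.

\step{Known results.}
We use the following standard facts. ETH denotes the Exponential Time Hypothesis.

\begin{proposition}[$\clubsuit$]\label{prop:sat}\footnote{Statements marked $\clubsuit$ are standard. Short derivations are in the Appendix.}
A 3-CNF formula of length $q$ (counted in literals) can be converted in polynomial time into an equisatisfiable $(2,1)$-formula with $q$ variables. Under ETH, satisfiability of $(2,1)$-formulas cannot be decided in time $2^{o(q)}$. For some $\varepsilon_0>0$, it is \NPH to distinguish $(2,1)$-formulas with $\unsat(\varphi)=0$ from those with $\unsat(\varphi)\ge\varepsilon_0q$.
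\end{proposition}

\begin{proposition}[Mader~\cite{mader}, $\clubsuit$]\label{prop:mader}
Every graph of average degree at least $4k$ has a $k$-connected induced subgraph. One can be found in polynomial time.
\end{proposition}

\begin{proposition}[\cite{edmonds,mvv,camerini}]\label{prop:matching}
Consider a graph with non-negative integer edge weights.
\begin{enumerate}
\item[(a)] In polynomial time, one can find a matching of maximum (or minimum) weight among those covering a given vertex set, or report that none exists.
\item[(b)] If some perfect matching has exactly a given weight, a randomized algorithm finds one with probability at least $1/2$. Its running time is polynomial in the size of the graph and the value of the largest weight.
\end{enumerate}
\end{proposition}

\section{Intractability on Every Graph}

In this section the graph is given to us, and a reduction may choose only the agents, their valuations and the threshold. Values that are not specified are zero.

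\subsection{Egalitarian Welfare}

\begin{lemma}\label{lem:egalsat}
Suppose we are given a $(2,1)$-formula $\varphi$ and a graph $G$ with a matching of $2q$ edges. In polynomial time we can construct valuations on $G$, with values in $\{0,1,2\}$, such that egalitarian welfare at least $2$ is achievable if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
Give each variable $x$ two of the matching edges, $r_1r_2$ and $r_0s$. We call $r_j$ the \emph{port} of occurrence $j$ of $x$. There are two agents $P_x$ and $Q_x$, and both value $r_1$ and $r_2$ at $1$ each. In addition, $P_x$ values $r_0$ at $2$, and $Q_x$ values $s$ at $2$. Each clause has an agent who values the ports of its occurrences at $2$. Each vertex outside the matching has its own agent, who values it at $2$.

Suppose every agent gets at least $2$. Set $x$ to true if $P_x$ owns $r_0$. Otherwise set it to false; in this case $P_x$ owns both $r_1$ and $r_2$. Each clause agent owns one of its ports, and the corresponding literal is true.

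Conversely, take a satisfying assignment. Each clause agent takes the port of one of its true literals, and each vertex outside the matching goes to its own agent. If $x$ is false, $P_x$ takes $\{r_1,r_2\}$ and $Q_x$ takes $s$. If $x$ is true, $P_x$ takes $r_0$, and $Q_x$ takes $\{r_1,r_2\}$ if both are free and $s$ otherwise. Every matching edge now has an owned end. Give each free vertex to the owner of its partner. All bundles are connected and worth at least $2$.
\qed\end{proof}

\begin{lemma}\label{lem:partition}
Suppose we are given positive integers $a_1,\dots,a_q$ with sum $2B$, and two vertex-disjoint stars with $q$ leaves each in a graph $G$. The stars need not be induced. In polynomial time we can construct valuations on $G$ such that egalitarian welfare at least $B$ is achievable if and only if some of the integers sum to $B$.
\end{lemma}

\begin{proof}
We follow~\cite{source}. Let the leaves of the two stars be $y_1,\dots,y_q$ and $z_1,\dots,z_q$. Agent $I_1$ values each $y_j$ at $a_j$, and agent $I_2$ values each $z_j$ at $a_j$. Agent $J_j$ values $y_j$ and $z_j$ at $B$. Each vertex outside the stars has its own agent, who values it at $B$.

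If everyone gets at least $B$, then $J_j$ owns $y_j$ or $z_j$. So $I_1$ and $I_2$ draw their value from disjoint sets of indices, and each of these sets has sum exactly $B$.

Conversely, let $\sum_{j\in S}a_j=B$. Give $I_1$ the first center and $\{y_j:j\in S\}$. Give $I_2$ the second center and $\{z_j:j\notin S\}$. Give $J_j$ the remaining one of $y_j,z_j$, and give every other vertex to its own agent.
\qed\end{proof}

\subsection{Utilitarian Welfare}

A large matching is not enough here, because cliques are easy. We show that a large value of $\beta$ is enough. The constants are not optimized.

\begin{theorem}\label{thm:hard}
There is a polynomial-time algorithm that takes a graph $G$ and a $(2,1)$-formula $\varphi$ with $q$ variables, where $\beta(G)\ge10^8q$. It outputs valuations on $G$ with values in $\{0,5,6,7\}$, and a threshold $t\le7m$, such that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, some connected allocation has utilitarian welfare $t$;
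\item[(ii)] every connected allocation has utilitarian welfare at most $t-\unsat(\varphi)/12$.
\end{enumerate}
\end{theorem}

\begin{proof}
The \emph{list} of an agent is the set of vertices that it values positively. A listed vertex is worth $5$ unless we say otherwise. At the end of the construction, each vertex that is in no list gets a new agent who lists only that vertex. In the allocations built for~(i), this agent receives exactly that vertex.

In a connected allocation, call a vertex \emph{wasted} if its owner does not list it. Let $w$ be the number of wasted vertices. Call an agent \emph{clean} if neither its bundle nor its list contains a wasted vertex. The bundle of a clean agent is a subset of its list, and it contains every vertex that only this agent lists.

Put $k=10^5q$ and $p=200k$. As $\beta(G)\ge3p$, we can find $p$ disjoint forks. Let $Z$ be their union, so $|Z|=600k$. We distinguish two cases according to the average degree of $\co G[Z]$. In both, each variable gets its own \emph{ports} $r_0,r_1,r_2$, one for each occurrence. We omit the variable from the names of its vertices.

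\step{Case 1: $\co G[Z]$ has average degree less than $4k$.}
Say that two of our forks \emph{conflict} if some vertex of one is non-adjacent to some vertex of the other. There are fewer than $6kp$ conflicting pairs. So at least $p/2=100k$ forks are \emph{light}, meaning that they conflict with at most $24k$ others.

Define a graph $\Gamma$ with a node for each clause and a path $x^1x^2x^3$ for each variable $x$. Join $x^1$ to the clauses in which $x$ occurs positively. Join $x^3$ to the clause in which it occurs negatively. Then $\Gamma$ has at most $6q$ nodes and maximum degree at most three.

Assign distinct light forks to the nodes of $\Gamma$, one node at a time, so that the forks of adjacent nodes do not conflict. This is possible because at most $6q+3\cdot24k<100k$ light forks are excluded at each step. The forks of adjacent nodes are then completely joined in $G$.

\step{Construction in Case 1.}
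Let $(a;r_1,r_2)$ be the fork of $x^1$. Take non-adjacent vertices $a',d$ from the fork of $x^2$, and any vertex $r_0$ from the fork of $x^3$. Create two agents with the following values:
\[
\begin{array}{c|cccccc}
 & \;a\; & \;r_1\; & \;r_2\; & \;d\; & \;a'\; & \;r_0\;\\ \hline
P_x & 5 & 6 & 6 & 5 & 0 & 0\\
Q_x & 0 & 0 & 0 & 7 & 5 & 5
\end{array}
\]
For each clause, take non-adjacent vertices $e,e'$ from its fork. The agent of the clause lists $e$, $e'$ and the ports of its occurrences. Put $t=5m+2q$.

Every allocation has welfare $5(m-w)+\sum_xg_x$, where
\[
g_x=|A_{P_x}\cap\{r_1,r_2\}|+2\,|A_{Q_x}\cap\{d\}|\le4.
\]

For (i), fix a satisfying assignment.
\begin{itemize}
\item If $x$ is true, give $\{a\}$ to $P_x$ and $\{a',d,r_0\}$ to $Q_x$. The latter is connected through $r_0$.
\item If $x$ is false, give $\{a,r_1,r_2,d\}$ to $P_x$ and $\{a'\}$ to $Q_x$. The former is connected through $d$.
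\end{itemize}
The remaining ports are those of the true literals. Each clause agent takes $e$, $e'$ and all of its remaining ports. It gets at least one port, and each of its ports is adjacent to both $e$ and $e'$. So all bundles are connected, $w=0$, and $g_x=2$ for every $x$. The welfare is $t$.

For (ii), take any connected allocation. We claim that $g_x\le2$ unless $a$ is wasted or $P_x$ owns a wasted vertex. Indeed, if neither happens, then $a\in A_{P_x}\subseteq\{a,r_1,r_2,d\}$. If $Q_x$ owns $d$, connectivity forces $A_{P_x}=\{a\}$. If $Q_x$ does not own $d$, the bound is immediate.

Thus at most $2w$ variables have $g_x>2$. Let $f$ be the number of variables with $g_x<2$. The welfare is at most
\[
5(m-w)+2q+4w-f=t-(w+f).
\]

Set $x$ to true if and only if $Q_x$ owns $d$. Consider a clause whose agent is clean, and in which every variable $x$ has $g_x\ge2$ and a clean agent $Q_x$. The clause agent owns $e$ and $e'$, so by connectivity it owns a port of some variable $x$.
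\begin{itemize}
\item If this port is $r_1$ or $r_2$, then $g_x\ge2$ forces $Q_x$ to own $d$. So $x$ is true.
\item If it is $r_0$, then $a'\in A_{Q_x}\subseteq\{a',d\}$, and connectivity gives $A_{Q_x}=\{a'\}$. So $x$ is false.
\end{itemize}
Either way the clause is satisfied. Each vertex lies in at most two lists, so at most $3w$ agents are not clean. Each of these agents, and each variable with $g_x<2$, excludes at most three clauses from the argument. Hence $\unsat(\varphi)\le9w+3f$, and (ii) follows.

\step{Case 2: $\co G[Z]$ has average degree at least $4k$.}
Proposition~\ref{prop:mader} gives $W\subseteq Z$ such that $\co G[W]$ is $k$-connected. Let $U$ be the set of vertices of $G$ with at least $k/2$ non-neighbors in $W$. Every vertex of $W$ has at least $k$ non-neighbors in $W$, so $W\subseteq U$.

We first build vertex-disjoint gadgets for the variables, with all ports in $U$. We then join the ports to the clauses by paths in $\co G$.

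\step{Gadgets when $|V\setminus U|\ge q$.}
Give each variable $x$ its own vertex $d\in V\setminus U$, and process the variables in turn. Let $W'$ be the set of neighbors of $d$ in $W$ that earlier gadgets have not used. Then $|W\setminus W'|<k/2+5q$. So $W'$ is non-empty, and each of its vertices has more than $k/2-5q$ non-neighbors in $W'$.

We can therefore choose in $W'$ a fork $(a;r_1,r_2)$ and, disjoint from it, a non-adjacent pair $a',r_0$. The gadget has two agents. Agent $P_x$ lists $\{d,a,r_1,r_2\}$, and agent $Q_x$ lists $\{d,a',r_0\}$.

\step{Gadgets when $|V\setminus U|<q$.}
Greedily choose disjoint induced copies of $K_2+K_1$ in $G[U]$. We claim that we obtain at least $q$ copies.

Suppose not, and let $Y$ be the union of the chosen copies, so $|Y|<3q$. Then $\co G[U\setminus Y]$ has no induced $P_3$. It is also connected, because $\co G[W\setminus Y]$ is connected and every vertex of $U$ has a non-neighbor in $W\setminus Y$. A connected graph with no induced $P_3$ is complete. Hence $G[U\setminus Y]$ is edgeless and $\beta(G)<4q$, a contradiction.

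Give each variable $x$ one copy, with edge $r_1r_2$ and isolated vertex $r_0$. The gadget has a single agent $P_x$, who lists $\{r_0,r_1,r_2\}$.

\step{Properties of the gadgets.}
No other agent will list $a$, $a'$ or $d$. Both kinds of gadget have the following properties.
\begin{enumerate}
\item[(G1)] For either truth value of $x$, the gadget agents can take connected subsets of their lists that cover exactly the gadget minus the ports of the false literals.
\item[(G2)] If the gadget agents are clean and one of them owns $r_0$, then $P_x$ owns neither $r_1$ nor $r_2$.
\end{enumerate}
For the second kind, (G1) is witnessed by $\{r_1,r_2\}$ and by $\{r_0\}$. Property (G2) holds because $r_0$ is isolated in the list.

For the first kind, (G1) is witnessed by the bundles $\{d,a,r_1,r_2\},\{a'\}$ when $x$ is true, and by $\{a\},\{d,a',r_0\}$ when $x$ is false. For (G2), the clean agents $P_x$ and $Q_x$ own $a$ and $a'$ respectively. Each of them needs $d$ to connect this vertex to a port, and only one of them can own $d$.

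\step{Wires.}
For each clause $C$, choose a new vertex $z_C\in W$. For each occurrence in $C$, we construct a path in $\co G$ from its port to $z_C$, called a \emph{wire}. Each wire has between $1$ and $3600$ inner vertices, all in $W$ and used nowhere else.

Suppose some wires have been built, and let $Y$ be the set of all vertices used so far. Then $|Y|\le9q+3q\cdot3600<k/2$. So $\co G[W\setminus Y]$ is connected and has minimum degree more than $k/2$. Both the port and $z_C$ lie in $U$, so each has a non-neighbor in $W\setminus Y$. Join these non-neighbors by a shortest path in $\co G[W\setminus Y]$, and let $\ell$ be its number of vertices. Every third vertex of this path gives a closed neighborhood disjoint from the others. Hence $(\ell/3)(k/2)\le|W|\le600k$, that is, $\ell\le3600$. This path is the interior of the next wire.

For each edge of each wire, create an agent who lists its two ends. These ends are non-adjacent in $G$, so a clean wire agent owns at most one vertex. Put $t=5m$. Every allocation has welfare $t-5w$.

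\step{Correctness in Case 2.}
For (i), fix a satisfying assignment and allocate the gadgets by (G1). Select one true literal in each clause.
\begin{itemize}
\item On the wire of a selected literal, each agent takes its end nearer to $z_C$.
\item On every other wire, each agent takes its end nearer to the port. The exception is that the first agent takes nothing if a gadget agent already owns the port.
\end{itemize}
Every vertex now has exactly one owner, who lists it. So the welfare is $t$.

For (ii), call a variable clean if all agents of its gadget and of its three wires are clean. Each vertex lies in at most three lists, so at most $4w$ agents are not clean. Thus at most $12w$ clauses contain a variable that is not clean.

Set $x$ to true if and only if $P_x$ owns $r_1$ or $r_2$. Let $C$ be a clause whose variables are all clean. Then $z_C$ is not wasted, so it is owned by the last agent of some wire ending at $z_C$. This agent does not own the preceding vertex of the wire. That vertex is not wasted, so the preceding agent owns it. Continuing along the wire, we find that the port is owned by the gadget agent who lists it.

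If this port is $r_1$ or $r_2$, its variable is true. If it is $r_0$, its variable is false by (G2). So $C$ is satisfied. Hence $\unsat(\varphi)\le12w$, which gives (ii).
\qed\end{proof}

\section{Parameterization by Distance to a Basic Graph}

We now give the matching algorithmic results. They rest on two lemmas. The first describes the connected sets of a basic graph. The second shows that a bundle meeting the deleted vertices is held together by a small part of it.

\begin{lemma}\label{lem:basic}
Let $H$ be basic and let $S\subseteq V(H)$. Then $S$ is connected if and only if $H[S]$ has a matching that misses at most one vertex of $S$.
\end{lemma}

\begin{proof}
If $H$ is edgeless, both conditions say that $|S|\le1$. The claim is also clear when $|S|\le2$. So let $H$ be a near-clique and $|S|\ge3$. We show that both conditions hold.

Two non-adjacent vertices of $S$ are adjacent to all other vertices of $S$, so $S$ is connected. Suppose a maximum matching of $H[S]$ misses two vertices $x,y$. They are non-adjacent, and hence adjacent to all other vertices of $S$. So all other vertices are matched, and the matching has an edge $ab$. Replacing $ab$ by $xa$ and $yb$ gives a larger matching, a contradiction.
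\qed\end{proof}

\begin{lemma}\label{lem:skeleton}
Let $G-X$ be basic, and let $A$ be a connected set that meets $X$. There is a connected set $K$ with $A\cap X\subseteq K\subseteq A$ and $|K|\le4|A\cap X|$ such that every vertex of $A\setminus K$ has a neighbor in $K$.
\end{lemma}

\begin{proof}
Suppose first that $G-X$ is edgeless. Let $K$ be a minimal connected set with $A\cap X\subseteq K\subseteq A$. Root a spanning tree of $G[K]$ at a vertex of $X$. By minimality, every vertex of $K\setminus X$ has a child, and this child lies in $X$. So $|K|\le2|A\cap X|$. Each vertex of $A\setminus K$ has a neighbor in $A$, which lies in $A\cap X\subseteq K$.

Now let $G-X$ be a near-clique. If $|A\setminus X|\le3$, take $K=A$. Otherwise, for each vertex of $A\cap X$ that has a neighbor in $A\setminus X$, choose one such neighbor. If fewer than three vertices were chosen, add further vertices of $A\setminus X$ to reach three. Call the resulting set $D$, and put $K=(A\cap X)\cup D$. Then $|D|\le3|A\cap X|$.

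The set $D$ is connected, and every other vertex of $A\setminus X$ has a neighbor in $D$. From any vertex of $A\cap X$, follow a path in $G[A]$ towards $A\setminus X$. The last vertex before the path first leaves $X$ has a neighbor in $D$. So $K$ is connected.
\qed\end{proof}

Fix $X$ such that $G-X$ is basic. A \emph{skeleton} is a family $(K_i)_{i\in N}$ of disjoint connected sets that cover $X$, have total size at most $4|X|$, and each of which is empty or meets $X$. There are at most $(nm+1)^{4|X|}$ skeletons. The agents with $K_i\ne\emptyset$ are the \emph{hubs}, and there are at most $|X|$ of them. Let $N'$ be the set of the other agents, and let $R=V\setminus\bigcup_iK_i$.

A connected allocation \emph{extends} the skeleton if, for each hub $i$, we have $K_i\subseteq A_i$ and every vertex of $A_i\setminus K_i$ has a neighbor in $K_i$. By Lemma~\ref{lem:skeleton}, every connected allocation extends some skeleton.

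\subsection{Utilitarian Welfare}

\begin{theorem}\label{thm:utilalg}
In time $(n+m)^{\OO(\beta(G))}$ we can compute a connected allocation of maximum utilitarian welfare, or report that no connected allocation exists.
\end{theorem}

\begin{proof}
Find a smallest set $X$ with $G-X$ basic by exhaustive search. It suffices to compute a best extension of each skeleton.

Build a weighted graph $H$ whose nodes are the vertices of $R$, the agents of $N'$, and a copy $v^*$ of each $v\in R$. It has three kinds of edges:
\begin{itemize}
\item an edge $vi$ of weight $u_i(v)$, for each $v\in R$ and $i\in N'$;
\item each edge $vv'$ of $G[R]$, with weight $\max_{i\in N'}\bigl(u_i(v)+u_i(v')\bigr)$, provided that $N'\neq\emptyset$;
\item an edge $vv^*$, for each $v\in R$ with a neighbor in some $K_i$. Its weight is the maximum of $u_i(v)$ over the hubs $i$ for which $v$ has a neighbor in $K_i$.
\end{itemize}

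Take a matching of $H$ that covers $R$. For each of its edges, give the ends that lie in $R$ to an agent who attains the weight of that edge. Also give each hub $i$ the set $K_i$. The bundles of the hubs are connected. An agent of $N'$ receives a union of disjoint edges of $G[R]$ and at most one further vertex. Since $G[R]$ is basic, this bundle is connected by Lemma~\ref{lem:basic}. We obtain an extension whose welfare is $\sum_iu_i(K_i)$ plus the weight of the matching.

Conversely, take any extension. By Lemma~\ref{lem:basic}, the bundle of each $i\in N'$ splits into disjoint edges and at most one further vertex, which we match to $i$. Match each $v\in R$ that is owned by a hub to $v^*$. The resulting matching covers $R$, and its weight is at least the welfare minus $\sum_iu_i(K_i)$.

So one application of Proposition~\ref{prop:matching}(a) finds a best extension or shows that there is none.
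\qed\end{proof}

A union of $k$ stars has $\beta\le k$. By the \textsf{W[2]}-hardness result of~\cite{source}, the running time cannot be improved to $f(\beta)$ times a polynomial unless $\mathsf{FPT}=\mathsf{W[2]}$.

\subsection{Egalitarian Welfare}

For $t=0$, the answer to \EGAL is yes exactly when $n$ is at least the number of components of $G$. We therefore assume $t\ge1$, so that every bundle must be non-empty.

\begin{theorem}\label{thm:egalexact}
\EGAL can be solved in time $(n+m)^{\OO(\eta(G))}$.
\end{theorem}

\begin{proof}
Let $z$ be a vertex with $|E(G-z)|=\eta(G)$. Let $X$ consist of $z$ and the ends of the edges of $G-z$, so $|X|\le2\eta(G)+1$. Every vertex outside $X$ is isolated or is a leaf attached to $z$.

Try all assignments of $X$ to agents, and let $i_0$ be the owner of $z$. Every agent's share of $X$ must be connected. An agent other than $i_0$ who has a non-empty share can receive nothing more, so this share must be worth at least $t$. Discard the assignments that fail these tests.

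Each agent with an empty share must take exactly one vertex outside $X$, worth at least $t$ to that agent. These agents must take all isolated vertices outside $X$, and the leaves that they do not take go to $i_0$. This is a bipartite matching problem in which taking a vertex $v$ costs $u_{i_0}(v)$. Find a feasible matching of minimum cost by Proposition~\ref{prop:matching}(a), and check whether $i_0$ is left with at least $t$.
\qed\end{proof}

\begin{theorem}\label{thm:egalvc}
\EGAL has a randomized algorithm with running time $((n+m)(t+1))^{\OO(\tau(G)+1)}$. For $0<\varepsilon<1$, if a connected allocation exists, then one with at least $1-\varepsilon$ times the optimal egalitarian welfare can be found with high probability in time $((n+m)/\varepsilon)^{\OO(\tau(G)+1)}$.
\end{theorem}

\begin{proof}
Replace every value larger than $t$ by $t$; this does not change the answer. Let $X$ be a minimum vertex cover, and try all skeletons. Fix one, with hubs $h_1,\dots,h_\ell$, where $\ell\le\tau(G)$. As $R$ is independent, each agent of $N'$ must take exactly one vertex of $R$. Discard the skeleton if $|N'|>|R|$.

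\step{Exact matching.}
Put $B=mt+1$. Build a bipartite multigraph with $R$ on one side. The other side consists of $N'$ and $|R|-|N'|$ dummy nodes. Join $v\in R$ to $i\in N'$ by an edge of weight $0$ if $u_i(v)\ge t$. Whenever $v\in R$ has a neighbor in $K_{h_j}$, join $v$ to every dummy node by an edge of weight $u_{h_j}(v)B^{j-1}$. Using this edge means giving $v$ to $h_j$.

The perfect matchings describe exactly the extensions in which all agents of $N'$ get at least $t$. Each hub gains at most $mt<B$ from $R$. So the base-$B$ digits of the weight of a matching are the gains of the hubs. Try each of the at most $B^\ell$ weights whose digits bring every hub up to $t$, and apply Proposition~\ref{prop:matching}(b), with repetition to reduce the error. Parallel edges can be removed by replacing each edge with a path of length three that carries the weight on its first edge.

\step{Approximation.}
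For an integer target $T\ge1$, run this algorithm with
\[
u_i'(v)=\Bigl\lfloor\frac{m\cdot\min\{u_i(v),T\}}{\varepsilon T}\Bigr\rfloor,
\qquad
t'=\Bigl\lceil\frac{(1-\varepsilon)m}{\varepsilon}\Bigr\rceil .
\]
If $u_i(A)\ge T$, then $u'_i(A)\ge m/\varepsilon-m$, and so $u'_i(A)\ge t'$. If $u'_i(A)\ge t'$, then $u_i(A)\ge(1-\varepsilon)T$. Thus, with high probability, the run succeeds for every $T$ up to the optimum. A successful run returns an allocation of welfare at least $(1-\varepsilon)T$. Binary search on $T$ completes the proof.
\qed\end{proof}

Randomness is used only for exact matching in bipartite graphs. A deterministic algorithm for that problem has been announced~\cite{du}, but we do not rely on it.

\section{Classification of Hereditary Classes}

To apply our reductions to a class, we must be able to construct suitable members of it. Ramsey's theorem supplies them.

\begin{lemma}[$\clubsuit$]\label{lem:ramsey}
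For all $r,s$ there is an $\ell$ with the following property. If a graph has $\ell$ disjoint vertex sets of size $r$, then it contains an induced $K_s$ or an induced $K_{s,s}$, or some $s$ of these sets have no edges between them.
\end{lemma}

Table~\ref{tab:seven} lists seven families of graphs, each indexed by $p\ge1$. In every family, the $p$-th member has at most $3p$ vertices and is an induced subgraph of the next member.

\begin{table}[t]
\centering\small
\caption{The seven families. Each avoids the two induced subgraphs in its row. The large members of each other family contain at least one of these two.}
\label{tab:seven}
\setlength{\tabcolsep}{6pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\toprule
\textbf{Family} & \textbf{Description} & \textbf{Avoids}\\
\midrule
$pK_2$ & disjoint edges & $P_3,\ K_3$\\
$K_{p,p}$ & complete bipartite graph & $\co{P_3},\ K_3$\\
$2K_p$ & two cliques & $P_3,\ 3K_1$\\
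$K_p+pK_1$ & clique and isolated vertices & $P_3,\ 2K_2$\\
$\co{K_p+pK_1}$ & complete split graph & $\co{P_3},\ C_4$\\
$\co{pP_3}$ & clique minus disjoint three-vertex paths & $3K_1,\ 2K_2$\\
$\co{pK_3}$ & clique minus disjoint triangles & $\co{P_3},\ 4K_1$\\
\bottomrule
\end{tabular}
\end{table}

\begin{lemma}\label{lem:seven}
The $p$-th member of each family in Table~\ref{tab:seven} has $\beta\ge p-2$. If $\beta$ is unbounded on a hereditary class $\GG$, then $\GG$ contains one of these families.
\end{lemma}

\begin{proof}
Each $p$-th member contains $K_p$ or a matching with $p$ edges. So making it edgeless takes at least $p-1$ deletions.

Next consider making it a near-clique. A near-clique keeps at most two vertices of an independent set. This forces $p-2$ deletions in $pK_2$, $K_{p,p}$, $K_p+pK_1$ and $\co{K_p+pK_1}$. In $2K_p$, a near-clique lies inside one clique or has two vertices, which forces at least $p$ deletions. The last two graphs contain $p$ disjoint forks. This proves the first claim.

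For the second claim, fix $p$. By the bipartite Ramsey theorem, there is an $s\ge2p$ such that any two disjoint sets of $s-1$ vertices have subsets of size $p$ with all edges or no edges between them. Take $G\in\GG$ with $\beta(G)$ large enough. Then $G$ has many disjoint edges and many disjoint forks.

Apply Lemma~\ref{lem:ramsey} to $G$ and the edges. We find an induced $sK_2$, an induced $K_{s,s}$, or a clique of size $s$.

Apply it also to $\co G$ and the forks, each of which induces $P_3$ or $K_3$ in $\co G$. We find in $G$ an induced $2K_s$, $\co{pP_3}$ or $\co{pK_3}$, or an independent set of size $s$.

The only outcome that does not directly give a $p$-th member is that $G$ has both a clique and an independent set of size $s$. These share at most one vertex. By the choice of $s$, they contain an induced $K_p+pK_1$ or its complement.

So for every $p$, the class $\GG$ contains the $p$-th member of some family. One family occurs for infinitely many $p$, and by heredity $\GG$ contains all of that family.
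\qed\end{proof}

\begin{theorem}\label{thm:utilmain}
Let $\GG$ be a hereditary class of graphs.
\begin{enumerate}
\item If $\beta$ is bounded on $\GG$, then \UTIL is polynomial-time solvable on $\GG$.
\item Otherwise, \UTIL on $\GG$ is \NPH to approximate within a factor $1-\varepsilon$, where $\varepsilon>0$ is an absolute constant. Under ETH it has no algorithm with running time $2^{o(m)}$. Both statements hold for values in $\{0,5,6,7\}$.
\end{enumerate}
The second case occurs if and only if $\GG$ contains one of the seven families of Table~\ref{tab:seven}.
\end{theorem}

\begin{proof}
Part 1 follows from Theorem~\ref{thm:utilalg}, and the last sentence follows from Lemma~\ref{lem:seven}.

For part 2, fix a family contained in $\GG$. Given a $(2,1)$-formula with $q$ variables, apply Theorem~\ref{thm:hard} to the member with $p=10^8q+2$. The instance has $m=\OO(q)$ vertices and threshold $t=\OO(q)$. If the formula is satisfiable, welfare $t$ is achievable. If $\unsat(\varphi)>0$, it is not. If $\unsat(\varphi)\ge\varepsilon_0q$, every connected allocation has welfare at most $t-\varepsilon_0q/12\le(1-\varepsilon)t$ for a suitable constant $\varepsilon>0$. Now apply Proposition~\ref{prop:sat}.
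\qed\end{proof}

The last column of Table~\ref{tab:seven} shows that the hereditary closure of one family never contains another family. So these seven closures are exactly the minimal hereditary classes on which $\beta$ is unbounded.

Heredity was used only to construct graphs with large $\beta$. By Theorem~\ref{thm:hard}, \UTIL is \NPH on any class, hereditary or not, for which a member with $\beta\ge d$ can be constructed in time polynomial in $d$. Examples are cycles, square grids, and their complements.

\begin{theorem}\label{thm:egalmain}
Let $\GG$ be a hereditary class of graphs.
\begin{enumerate}
\item If $\eta$ is bounded on $\GG$, then \EGAL is polynomial-time solvable on $\GG$.
\item If $\eta$ is unbounded and $\tau$ is bounded, then \EGAL is \NPH on $\GG$. It has a randomized pseudo-polynomial algorithm and a randomized fully polynomial approximation scheme.
\item If $\tau$ is unbounded, then \EGAL on $\GG$ is \NPH to approximate within any factor below $2$, even for values in $\{0,1,2\}$.
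\end{enumerate}
\end{theorem}

\begin{proof}
The algorithms are those of Theorems~\ref{thm:egalexact} and~\ref{thm:egalvc}. It remains to prove the two hardness statements.

For part 3, the graphs of $\GG$ have arbitrarily large matchings. By Lemma~\ref{lem:ramsey} and heredity, $\GG$ contains all graphs $pK_2$, or all $K_{p,p}$, or all $K_p$. So we can construct a member with a matching of $2q$ edges in time polynomial in $q$. By Lemma~\ref{lem:egalsat}, it is \NPH to distinguish welfare at least $2$ from welfare at most $1$.

For part 2, let $\tau\le\tau_0$ on $\GG$. If all but one of the vertices of a graph $G\in\GG$ have degree at most $D$, then $\eta(G)\le\tau_0D$. Since $\eta$ is unbounded, for every $q\ge1$ some $G\in\GG$ has two vertices $c_1,c_2$ of degree at least $\tau_0+3q$.

Let $X$ be a minimum vertex cover of $G$. It contains $c_1$ and $c_2$. Outside $X$, choose $q$ neighbors of $c_1$ that are all adjacent, or all non-adjacent, to $c_2$. Then choose $q$ other vertices outside $X$ that are neighbors of $c_2$ and are all adjacent, or all non-adjacent, to $c_1$. The $2q$ chosen vertices are independent. So the subgraph that they induce together with $c_1,c_2$ is determined by $q$ and three bits: the two alternatives above, and whether $c_1c_2$ is an edge.

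One choice of these bits occurs for infinitely many $q$, and hence for all $q$ by heredity. The corresponding graph can be constructed in polynomial time, and it contains two disjoint stars with $q$ leaves each. Lemma~\ref{lem:partition} now reduces \textsc{Partition} to \EGAL on $\GG$.
\qed\end{proof}

\begin{thebibliography}{99}

\bibitem{aumann} Aumann, Y., Dombb, Y., Hassidim, A.: Computing socially-efficient cake divisions. In: AAMAS (2013)

\bibitem{source} Bandopadhyay, S., Datta, A., Dey, P., Hota, A., Sahu, A.: Fair, efficient and connected allocations on graphs. arXiv:2608.18703 (2026)

\bibitem{bei} Bei, X., Lam, A., Lu, X., Suksompong, W.: Welfare loss in connected resource allocation. arXiv:2405.03467 (2024)

\bibitem{bezakova} Bez\'akov\'a, I., Dani, V.: Allocating indivisible goods. ACM SIGecom Exchanges \textbf{5}(3) (2005)

\bibitem{bouveret} Bouveret, S., Cechl\'arov\'a, K., Elkind, E., Igarashi, A., Peters, D.: Fair division of a graph. In: IJCAI (2017)

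\bibitem{camerini} Camerini, P.M., Galbiati, G., Maffioli, F.: Random pseudo-polynomial algorithms for exact matroid problems. J. Algorithms \textbf{13}(2) (1992)

\bibitem{dabrowski} Dabrowski, K.K., Demange, M., Lozin, V.V.: New results on maximum induced matchings in bipartite graphs and beyond. Theor. Comput. Sci. \textbf{478} (2013)

\bibitem{deligkas} Deligkas, A., Eiben, E., Ganian, R., Hamm, T., Ordyniak, S.: The parameterized complexity of connected fair division. In: IJCAI (2021)

\bibitem{du} Du, Y.: Bipartite exact matching in P. arXiv:2604.01571 (2026)

\bibitem{edmonds} Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Nat. Bur. Standards \textbf{69B} (1965)

\bibitem{feder} Feder, T.: Fanout limitations on constraint systems. Theor. Comput. Sci. \textbf{255} (2001)

\bibitem{feige} Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM \textbf{45}(4) (1998)

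\bibitem{gahlawat} Gahlawat, H., Zehavi, M.: Parameterized complexity of incomplete connected fair division. arXiv:2310.01310 (2023)

\bibitem{igarashi} Igarashi, A., Peters, D.: Pareto-optimal allocation of indivisible goods with connectivity constraints. In: AAAI (2019)

\bibitem{ipz} Impagliazzo, R., Paturi, R., Zane, F.: Which problems have strongly exponential complexity? J. Comput. Syst. Sci. \textbf{63}(4) (2001)

\bibitem{kawase} Kawase, Y., Roy, B., Sanpui, M.A.: Contiguous allocation of indivisible items on a path. Preprint (2024)

\bibitem{lozin} Lozin, V.: Graph parameters, Ramsey theory and the speed of hereditary properties. arXiv:1608.07727

\bibitem{mader} Mader, W.: Existenz $n$-fach zusammenh\"angender Teilgraphen in Graphen gen\"ugend gro{\ss}er Kantendichte. Abh. Math. Sem. Univ. Hamburg \textbf{37} (1972)

\bibitem{marx} Marx, D.: Can you beat treewidth? Theory of Computing \textbf{6} (2010)

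\bibitem{moran} Moran, S., Snir, S.: Convex recolorings of strings and trees: definitions, hardness results and algorithms. J. Comput. Syst. Sci. \textbf{74}(5) (2008)

\bibitem{mvv} Mulmuley, K., Vazirani, U.V., Vazirani, V.V.: Matching is as easy as matrix inversion. Combinatorica \textbf{7} (1987)

\bibitem{tovey} Tovey, C.A.: A simplified NP-complete satisfiability problem. Discrete Appl. Math. \textbf{8} (1984)

\end{thebibliography}

\newpage
\appendix
\section*{Appendix}

\section{Proof of Proposition~\ref{prop:sat}}

\begin{proof}
We use the transformation of Tovey~\cite{tovey}. Let $\psi$ be a 3-CNF formula. Replace the $j$ occurrences of each variable by new variables $x_1,\dots,x_j$, and add the clauses $\neg x_i\vee x_{i+1}$, with indices modulo $j$. Each new variable occurs three times, and with both signs. After negating variables where necessary, we have a $(2,1)$-formula $\varphi$ that is equisatisfiable with $\psi$. Its number of variables $q$ is the length of $\psi$. The ETH statement follows from the sparsification lemma~\cite{ipz}.

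For the gap, we start from formulas in which each clause has three literals and each variable occurs five times. For some $\varepsilon'>0$, it is \NPH to distinguish satisfiable formulas of this kind from those in which every assignment violates an $\varepsilon'$ fraction of the clauses~\cite{feige}.

Given an assignment for $\varphi$, give each old variable the value of its first copy, undoing any negation. A clause of $\psi$ can be violated only if its copy in $\varphi$ is violated, or if one of its variables has a violated added clause. Hence $\unsat(\psi)\le5\,\unsat(\varphi)$. Since $\psi$ has $q/3$ clauses, we may take $\varepsilon_0=\varepsilon'/15$.
\qed\end{proof}

\section{Proof of Proposition~\ref{prop:mader}}

\begin{proof}
Existence is Mader's theorem. To find the subgraph, test whether the current graph $H$ is $k$-connected. If it is not, write $V(H)=V_1\cup V_2$, where both sets are proper, $|V_1\cap V_2|<k$, and no edge joins $V_1\setminus V_2$ to $V_2\setminus V_1$. Every $k$-connected subgraph of $H$ lies inside $V_1$ or inside $V_2$. Recurse on those of the two sets that have more than $k$ vertices.

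The quantity $|V(H)|-k+1$ is positive at every call. It decreases from a call to each of its children, and its sum over the children is at most its value at the parent. So both the depth of the recursion and the number of calls on each level are at most the number of vertices.
\qed\end{proof}

\section{Proof of Lemma~\ref{lem:ramsey}}

\begin{proof}
Let $L\ge s$ be such that every graph on $L$ vertices has a clique or an independent set of size $s$. Order the given sets, and order the vertices within each set.

Color a pair of sets $S<S'$ with $0$ if there is no edge between them. Otherwise, color it with a pair $(i,j)$ such that the $i$-th vertex of $S$ is adjacent to the $j$-th vertex of $S'$. For large $\ell$, Ramsey's theorem gives $2L$ sets whose pairs all have the same color. If this color is $0$, we are done.

If it is $(i,j)$, then the $i$-th vertices of the first $L$ sets are completely joined to the $j$-th vertices of the last $L$ sets. Either one of these two groups contains $K_s$, or both contain an independent set of size $s$. In the latter case we have an induced $K_{s,s}$.
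\qed\end{proof}

\end{document}
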